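# Which Ahlfors Regular Domains Allow Sublogarithmic Error in On-line Learning of Lipschitz Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study noise-free on-line learning of 1-Lipschitz functions on a compact Ahlfors $d$-regular metric space, when the loss is the sum of the $d$th powers of the errors. At this critical exponent, the nearest neighbor rule has loss $O(\log m)$ in $m$ trials, and Long showed that the optimum on an interval is $\Theta(\sqrt{\log m})$. We determine where an improvement is possible. The optimum is $o(\log m)$ if and only if, at asymptotically all locations and scales, the space can be swept out evenly by a random short path. If the space is also quasi-self-similar, the optimum is either $\Theta(\log m)$ or $O(\sqrt{\log m})$. If it is moreover a subset of a Euclidean space, exactly four rates occur: $\log m$, $\sqrt{\log m}$, $\log\log m$ and $1$. They correspond to blow-ups of the set having, at best, zero, one, two, or at least three directions of translation symmetry.

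## 1 Introduction

How much a learner gains from knowing that nearby inputs have nearby outputs depends on the space in which the inputs lie. This paper identifies the geometry responsible.

An unknown 1-Lipschitz function $f$ is defined on a known metric space $X$. For $t=0,1,\dots,m$,

- an adversary presents $x_t\in X$,
- the learner announces a number $\hat y_t$, and
- the value $f(x_t)$ is revealed.

Let $\mathrm{opt}_p(X,m)$ be the best achievable guarantee on $\sum_{t=1}^m|\hat y_t-f(x_t)|^p$.

We assume that $X$ is Ahlfors $d$-regular, so that balls of radius $r$ have measure of order $r^d$. Manifolds and the familiar self-similar fractals are examples. A packing argument (compare [13, 9]) bounds the loss of the nearest neighbor rule by $O(m^{1-p/d})$ if $p<d$, by $O(\log m)$ if $p=d$, and by $O(1)$ if $p>d$. The first and last of these bounds are always tight. Geometry beyond the dimension can therefore affect the rate only when $p=d$, which is the case studied here.

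For $X=[0,1]$, Kimber and Long [12] obtained $O(\log m)$, and Long [14] proved that the correct order is $\sqrt{\log m}$. Our first result says which regular spaces allow any improvement over $\log m$. Call a ball *ruled* if a random path, no longer than its radius, visits its small sub-balls about as often as a random segment would in Euclidean space. We bound $\mathrm{opt}_d$ from both sides using a weighted count of the balls that are not ruled, and deduce that

$$\mathrm{opt}_d(X,m)=o(\log m)\iff\text{asymptotically all balls of }X\text{ are ruled}.\tag{1}$$

When $X$ is also quasi-self-similar, there is no rate between the two historical bounds:

$$\mathrm{opt}_d(X,m)=\Theta(\log m)\quad\text{or}\quad \mathrm{opt}_d(X,m)=O(\sqrt{\log m}).\tag{2}$$

For regular, quasi-self-similar subsets of $\mathbf R^n$ we find the rate exactly. It depends only on the largest number of directions along which a blow-up of $X$ is translation invariant (Table 1). For instance, nearest neighbor is optimal up to a constant on the Sierpiński carpet, although the carpet is connected and contains many segments. The product of $[0,1]^3$ with a Cantor set can be learned with bounded loss, although its dimension is not an integer.

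| directions | examples | previous | current |
|---|---|---|---|
| 0 | $\mathcal C$, Sierpiński carpet | $O(\log m)$ | $\Theta(\log m)$ |
| 1 | $[0,1]$, $[0,1]\times\mathcal C$ | $O(\log m)$; $\Theta(\sqrt{\log m})$ for the interval [14] | $\Theta(\sqrt{\log m})$ |
| 2 | $[0,1]^2$, $[0,1]^2\times\mathcal C$ | $O(\log m)$; unbounded for the square [6] | $\Theta(\log\log m)$ |
| $\ge3$ | $[0,1]^3$, $[0,1]^3\times\mathcal C$ | $O(\log m)$; bounded for cubes [6] | $\Theta(1)$ |

Table 1: The order of $\mathrm{opt}_d(X,m)$ for compact, $d$-regular, quasi-self-similar $X\subseteq\mathbf R^n$. Here $\mathcal C$ is the middle-thirds Cantor set.

The main work is in the lower bounds. An adversary forces errors by adding bumps to the target, and each bump uses up some of the permitted slope. On an interval, slope that has been used cannot be recovered. We show that in a ball that is not ruled it can be recovered at a fixed rate. A barrier potential lets the adversary repeat this indefinitely with a bounded Lipschitz constant.

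Attias et al. [2] characterized realizable on-line regression by scaled Littlestone trees, which leaves the problem of evaluating their quantity for a given class. Geneson and Zhou [9] treated cubes with $p\ne d$. Doron-Arad, Mehalel and Mossel [6, Lemma A.6] treated cubes with $p=d$, as recorded in Table 1.¹ Our algorithm follows the minimum-action and projection methods of [7, 12, 14] and the Sobolev argument of [6], except that it measures the action along a random curve or surface. From [14] we also borrow the device of passing where the target has become too steep.

Ruled balls are a finite version of the Alberti representations studied by Bate [3], and Lemma 8 adapts the width functions of Alberti, Csörnyei and Preiss [1]. The closest quantitative work we know is Merlo's proof [16] of the WALA conjecture, which relates affine approximation of Lipschitz functions to uniform rectifiability. Table 1 shows that learning is governed by a different property. The principle behind Lemma 13, that a thick family of curves makes blow-ups split, is known (see [5]). We prove the version that we need.

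¹ Another version of [6] states that the critical loss is unbounded in every dimension. Our results agree with the cited lemma and do not use it.

## 2 Definitions

Logarithms are to base 2. In every metric space we write $|x-y|$ for distance and $B(x,r)$ for a closed ball. The space $\lambda X$ is $X$ with its distances multiplied by $\lambda$. Products carry the Euclidean product metric. A set is *$\rho$-separated* if its points are more than $\rho$ apart. We use freely the fact that a real Lipschitz function extends from any subset with the same constant. Standard facts about measures and regular sets can be found in [15, 4].

With the infimum taken over deterministic algorithms, let

$$\mathrm{opt}_d(X,m)=\inf\ \sup_{f\ 1\text{-Lipschitz}}\ \sup_{x_0,\dots,x_m\in X}\ \sum_{t=1}^m|\hat y_t-f(x_t)|^d.$$

A complete metric space is *$d$-regular*, with constant $\Lambda\ge1$, if it has a Borel measure $\mu$ such that, for every $x$,

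$$\mu(B(x,r))\le\Lambda r^d\quad(r>0),\qquad \mu(B(x,r))\ge r^d/\Lambda\quad(0<r\le1).$$

Magnifying the space preserves $\Lambda$. A *$d$-regular domain* is a compact $d$-regular space with $d>0$, scaled to have diameter at most 1. Unless we say otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $\Lambda$.

Comparing volumes gives the *packing bounds*. For $\rho\le\min(r,1)$, a $\rho$-separated subset of a ball of radius $r$ has at most $C(r/\rho)^d$ points. If $r\le 1$, a maximal one has at least $c(r/\rho)^d$ points.

A *path* is a finite sequence of points. Its length is the sum of the distances between consecutive points, and it *visits* a set if one of its points lies in that set. Put $\kappa=32^{-d-1}\Lambda^{-2}$. A ball $B(x,r)$ with $r\le1$ is *$\epsilon$-ruled* if there is a random path $\gamma$ of length at most $r$, taking finitely many values, such that

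$$\Pr(\gamma\text{ visits }B(y,\rho))\ge\kappa(\rho/r)^{d-1}\quad\text{for all }y\in B(x,r),\ \rho\in[\epsilon r,r].$$

For a $d$-regular domain $X$, fix a maximal $2^{-j}$-separated set $N_j$ for each $j\geq1$. Let $j_m=\lfloor(\log m)/d\rfloor$ and

$$U_\epsilon(m)=\sum_{j=1}^{j_m}2^{-jd}\,\bigl|\{x\in N_j:B(x,2^{-j})\text{ is not }\epsilon\text{-ruled}\}\bigr|.$$

Up to constant factors, the $j$th term is the fraction of the balls at scale $2^{-j}$ that are not $\epsilon$-ruled. Our first theorem makes (1) precise.

**Theorem 1** *Let $X$ be a $d$-regular domain, $0<\epsilon\le1/4$ and $m\ge2$. Then*

$$c_\epsilon U_\epsilon(m)\le\mathrm{opt}_d(X,m)\le C\left(U_\epsilon(m)+\frac{\log m}{\sqrt{\log(1/\epsilon)}}+\log\frac1\epsilon\right),$$

*where $c_\epsilon>0$ depends only on $d,\Lambda,\epsilon$. Consequently, $\mathrm{opt}_d(X,m)=o(\log m)$ if and only if $U_\epsilon(m)=o(\log m)$ for every $\epsilon$. Also, $\mathrm{opt}_d(X,m)=\Theta(\log m)$ if and only if $U_\epsilon(m)=\Omega(\log m)$ for some $\epsilon$.*

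Say that $Y$ is *$L$-dominated* by $X$ if $Y$ is a union of at most $L$ sets, each an $L$-Lipschitz image of a subset of $X$. A domain is *quasi-self-similar* if, for some $L$, each of the magnified balls $r^{-1}B(x,r)$, $r\le1$, is $L$-dominated by every other one. This is a piecewise form of the conditions in [8]. It holds for compact Lipschitz manifolds and is preserved by products. It also holds for self-similar sets satisfying the open set condition [11], since each of their balls contains one copy of the set of comparable size and is covered by boundedly many.

**Theorem 2** *Let $X$ be a quasi-self-similar $d$-regular domain. If $X$ has an $\epsilon$-ruled ball for every $\epsilon>0$, then $\mathrm{opt}_d(X,m)=O(\sqrt{\log m})$. Otherwise $\mathrm{opt}_d(X,m)=\Theta(\log m)$.*

A *tangent* of a closed set $X\subseteq\mathbf R^n$ is a limit of sets $(X-x_i)/r_i$ with $x_i\in X$ and $r_i\to0$. Convergence of closed sets means locally uniform convergence of their distance functions. Let $k(X)$ be the largest $k\in\{0,1,2,3\}$ such that some tangent of $X$ is invariant under translation by a $k$-dimensional subspace. Define

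$$\psi_0(a)=a,\qquad\psi_1(a)=\sqrt a,\qquad\psi_2(a)=\log a,\qquad\psi_3(a)=1.$$

**Theorem 3** *If $X\subseteq\mathbf R^n$ is a quasi-self-similar $d$-regular domain, then, with constants depending on $X$,*

$$\mathrm{opt}_d(X,m)=\Theta\bigl(\psi_{k(X)}(\log m)\bigr).$$

The examples in Table 1 are easy to check. The complement of every tangent of the carpet has a bounded component, so the carpet has $k=0$. No tangent of $\mathcal C$ contains an interval, so $k([0,1]^k\times\mathcal C)=k$ for $k\le3$.

## 3 The upper bounds

We start by comparing domains.

**Lemma 4** *If $Y$ is $L$-dominated by $X$, then $\mathrm{opt}_d(Y,m)\le L^{d+1}\mathrm{opt}_d(X,m)+L(\operatorname{diam}Y)^d$.*

**Proof:** Let $F_1,F_2,\dots$ be the Lipschitz maps. Assign to each point of $Y$ an index $i$ and a preimage under $F_i$. For each $i$, run a separate learner for $X$ on these preimages. Its target is a 1-Lipschitz extension of $(f\circ F_i)/L$, and we multiply its predictions by $L$. On the first trial with each index, predict $f(x_0)$ instead. □

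The next lemma is a standard capacity estimate. Let $\omega_1(M)=M$, $\omega_2(M)=\log M$ and $\omega_3(M)=1$.

**Lemma 5** *Let $k\in\{1,2,3\}$, $M\ge2$ and $r>0$. If $g:[0,1]^k\to\mathbf R$ is 2-Lipschitz, $|g(a)-g(b)|\ge r$ and $|a-b|\le Mr$, then $\int|\nabla g|^2\ge c\,r^k/\omega_k(M)$ for an absolute constant $c>0$.*

**Proof:** See Appendix A. □

All of our improvements over nearest neighbor come from the following bound.

**Theorem 6** *Let $k\in\{1,2,3\}$, $d,\kappa_1>0$ and $0<\epsilon\le1/4$. Let $Y$ be a set of diameter at most 8 in a normed space $V$. Suppose that a random 1-Lipschitz map $\gamma:[0,1]^k\to V$, taking finitely many values, satisfies*

$$\Pr(\text{the image of }\gamma\text{ meets }B(y,\rho))\ge\kappa_1\rho^{d-k}\quad\text{for all }y\in Y,\ \rho\in[\epsilon,1].$$

*Then $\mathrm{opt}_d(Y,m)\le C\bigl(\psi_k(\log(1/\epsilon))+m\epsilon^d\bigr)$, where $C$ depends only on $d$ and $\kappa_1$.*

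**Proof:** Define the *action* of a Lipschitz function $g:V\to\mathbf R$ by

$$J[g]=\mathbf E\int_{[0,1]^k}|\nabla(g\circ\gamma)|^2.$$

This is a nonnegative quadratic form, and it is at most 1 on 1-Lipschitz functions. Let $f_t$ minimize $J$ over the convex set of 1-Lipschitz functions that agree with $f$ at $x_0,\dots,x_{t-1}$. A minimizer exists by the Arzelà–Ascoli theorem and lower semicontinuity, since only the values on a compact set matter. The algorithm predicts $f_t(x_t)$. Its absolute error $e_t$ is at most $2|x_t-x_0|\le16$.

Put $g_t=f_{t+1}-f_t$. This function is 2-Lipschitz, vanishes at $x_0,\dots,x_{t-1}$, and has $|g_t(x_t)|=e_t$. Since $f_{t+1}$ belongs to the convex set on which $f_t$ is minimal, $J[f_{t+1}]\ge J[f_t]+J[g_t]$. Hence

$$\sum_tJ[g_t]\le1.\tag{3}$$

Fix $M\ge2$. For a power of two $r\in[8\epsilon,8]$, let $E_r=\{t:2r\le e_t<4r\}$. The trials in none of these sets contribute at most $m(32\epsilon)^d$.

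Fix $r$ and a value of $\gamma$. Say that $t\in E_r$ is *seen* if $\gamma(a_t)\in B(x_t,r/8)$ for some $a_t$, and fix such an $a_t$. If $t'<t$ are both seen, then

$$|g_t(\gamma(a_t))|\ge2r-r/4\qquad\text{and}\qquad|g_t(\gamma(a_{t'}))|\le r/4.$$

If also $|a_t-a_{t'}|\le Mr$, Lemma 5 gives $\int|\nabla(g_t\circ\gamma)|^2\ge cr^k/\omega_k(M)$. The seen trials that have no such predecessor $t'$ have $Mr$-separated parameters, so there are at most $C(1+(Mr)^{-k})$ of them. Taking the expected number of seen trials, we get

$$\kappa_1(r/8)^{d-k}|E_r|\le C\Bigl(1+(Mr)^{-k}+\omega_k(M)r^{-k}\sum_{t\in E_r}J[g_t]\Bigr),$$

and therefore

$$\sum_{t\in E_r}e_t^d\le C\Bigl(r^k+M^{-k}+\omega_k(M)\sum_{t\in E_r}J[g_t]\Bigr).$$

By (3), the sum of these bounds over $r$ is at most $C(1+M^{-k}\log(1/\epsilon)+\omega_k(M))$. Take $M=2+\sqrt{\log(1/\epsilon)}$. □

Every metric space embeds isometrically in a normed space. There, a path of length at most 1 can be filled in with segments to give a 1-Lipschitz map on $[0,1]$. Thus, if $B$ is an $\epsilon$-ruled ball of radius $r$ and $\epsilon\le1/4$,

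$$\mathrm{opt}_d(r^{-1}B,m)\le C\bigl(\sqrt{\log(1/\epsilon)}+m\epsilon^d\bigr).\tag{4}$$

**Theorem 7** *The upper bound in Theorem 1 holds.*

**Proof:** Let $K=\lfloor\log(1/\epsilon)\rfloor$ and $\delta_t=\min_{t'<t}|x_t-x_{t'}|$. Nearest neighbor errs by at most $\delta_t$ on trial $t$. The inputs with $\delta_t>\rho$ are $\rho$-separated. So, for $r\le1$, the trials with

$$x_t\in B(x,r)\quad\text{and}\quad2^{-K}r<\delta_t\le r\tag{5}$$

number at most $C2^{Kd}$. Grouping them into $K$ dyadic ranges of $\delta_t$ shows that nearest neighbor loses at most $CKr^d$ on them.

Choose $a\in\{1,\dots,K\}$ so that the terms of $U_\epsilon(m)$ with $j\equiv a\pmod K$ sum to at most $U_\epsilon(m)/K$. Use nearest neighbor when $\delta_t>2^{-a}$, at total cost at most $CK$. Also use it when $\delta_t\le2^{-j_m}$, at total cost at most $m2^{-j_md}\le2^d$.

Assign each remaining trial to a pair $(j,x)$, with $1\le j\le j_m$, $j\equiv a\pmod K$ and $x\in N_j$, for which (5) holds with $r=2^{-j}$. If $B(x,r)$ is not $\epsilon$-ruled, use nearest neighbor. These pairs together cost at most $CU_\epsilon(m)$.

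If $B(x,r)$ is $\epsilon$-ruled, use nearest neighbor on the first trial assigned to the pair. Treat that trial as trial 0 of a separate learner satisfying (4), with $2^{-K}$ in place of $\epsilon$. The pair then costs at most $C\sqrt K\,r^d$. Since $|N_j|\le C2^{jd}$, all such pairs cost at most $C\sqrt K(j_m/K+1)$. □

## 4 The lower bounds

Throughout this section, $Z$ is an $s$-regular space with $s>0$, measure $\nu$ and constant $\Lambda$, so that $\kappa=32^{-s-1}\Lambda^{-2}$. We fix $0<\epsilon\le1/4$, and constants may depend on $s,\Lambda,\epsilon$. It suffices to construct targets whose Lipschitz constants are bounded by such a constant, because the labels can then be rescaled.

Let $\mathrm{Lip}_\rho f(y)$ be the Lipschitz constant of $f$ on the *open* ball of radius $\rho$ about $y$. It is lower semicontinuous in $y$, convex in $f$, and nondecreasing in $\rho$. We first show that, in a ball that is not ruled, slope can be lowered on average.

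**Lemma 8** *There is a constant $\eta\in(0,1)$ with the following property. Suppose $r\le1$, $B(x,r)$ is not $\epsilon$-ruled, and $f$ is 1-Lipschitz on $B(x,5r)$. Then there is a 1-Lipschitz function $h$, vanishing outside $B(x,3r)$, such that $|h|\le r$ and*

$$\int_{B(x,4r)}\bigl(\mathrm{Lip}_{\eta r}(f+h)-1\bigr)\,d\nu\le-\eta r^s.$$

**Proof:** Magnify so that $r=1$. By redefining $f$ outside $B(x,5)$, we may assume that it is 1-Lipschitz on $Z$.

For each power of two $\rho\in(\epsilon/4,1/2]$, take the balls of radius $\rho$ centered on a maximal $\rho$-separated subset of $B(x,1)$. Call this finite family $\mathcal B$, and write $\rho_B$ for the radius of $B\in\mathcal B$. Each ball $B(y,\rho)$ with $y\in B(x,1)$ and $\rho\in[\epsilon,1]$ contains a member with radius in $(\rho/4,\rho/2]$. Hence no random path of length at most 1 visits every $B\in\mathcal B$ with probability at least $4^s\kappa\rho_B^{s-1}$.

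Only the set of members visited by a path matters here, so the finite minimax theorem applies. It gives weights $w_B\ge0$ with

$$\sum_Bw_B\rho_B^{s-1}=1\tag{6}$$

such that every path of length at most 1 visits total weight at most $4^s\kappa$. A path of length $\ell$ can be cut into at most $1+\ell$ consecutive paths of length at most 1. Putting $a=8\cdot4^s\kappa\le1$, we conclude that every path of length $\ell$ satisfies

$$8\sum_{B\text{ visited}}w_B\le a(1+\ell).\tag{7}$$

Define

$$D(y,z)=\sum_{B\ni y,z}w_B/\rho_B,\qquad\tau=\tfrac12(\epsilon/4)^s.$$

By (6), $\tau D\le1/2$. Give a step from $y$ to $z$ the *cost*

$$|y-z|\,(1+\tau a-\tau D(y,z)),$$

which lies between $|y-z|/2$ and $2|y-z|$. Let $F(y)$ be the infimum of $f(y_0)+\mathrm{cost}(\gamma)$ over all $y_0$ and all paths $\gamma$ from $y_0$ to $y$. We claim that

$$f-\tau a\le F\le f.\tag{8}$$

The one-point path gives the upper bound. For the lower bound, replace a given path by its cheapest subsequence with the same endpoints, and let $\ell$ be the length of that subsequence. Its portion between the first and last visits to a ball $B$ costs no more than the direct step, which costs at most $4\rho_B$. This portion therefore has length at most $8\rho_B$. By (7), the sum of $|y'-z'|D(y',z')$ over all steps $(y',z')$ is at most $a(1+\ell)$. The cost is thus at least

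$$\ell(1+\tau a)-\tau a(1+\ell)=\ell-\tau a.$$

Since $f(y_0)+\ell\ge f(y)$, this proves (8).

Let $\zeta(y)=\min(1,(3-|y-x|)_+)$ and $h_0=\zeta(F-f)$. Appending a step to a path shows that $|F(y)-F(z)|$ is at most the cost of the step $(y,z)$. So $h_0$ is 4-Lipschitz and $|h_0|\le1$. We have $f+h_0=(1-\zeta)f+\zeta F$, and $\zeta=1$ on every member of $\mathcal B$. Together with (8), this gives

$$|(f+h_0)(y)-(f+h_0)(z)|\le|y-z|\,(1+2\tau a-\tau D(y,z)).$$

Let $\frac12B$ be the ball with the same center as $B$ and half the radius. If $\eta\le\epsilon/8$ and $y\in\frac12B$, the $\eta$-ball about $y$ lies in $B$. Hence

$$\mathrm{Lip}_\eta(f+h_0)(y)-1\le2\tau a-\tau\sum_{B:\,y\in\frac12B}w_B/\rho_B.$$

By (6) and the value of $\kappa$, the integral of the right side over $B(x,4)$ is at most

$$\tau\bigl(2a\Lambda4^s-2^{-s}/\Lambda\bigr)=-\tau2^{-s-1}/\Lambda.$$

By convexity, $h=h_0/4$ satisfies the lemma with $\eta=\min(\epsilon/8,\ \tau2^{-s-3}/\Lambda)$. □

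Lemma 8 may raise the slope at some points. To prevent these increases from accumulating, we use the barrier

$$\Phi_\rho[f]=\int_Z\phi(\mathrm{Lip}_\rho f)\,d\nu,\qquad\phi(\lambda)=\ln\frac1{1-\lambda},$$

where $\phi(\lambda)=\infty$ for $\lambda\ge1$. The functional $\Phi_\rho$ is nonnegative, convex, and nondecreasing in $\rho$.

Given $f$ and $r$, call $x$ *steep* if the Lipschitz constant of $f$ on $B(x,5r)$ is at least $1/2$, and *gentle* otherwise.

**Lemma 9** *There are constants $\beta,\beta'>0$ with the following property. Let $r\le1$ and $\Phi_{10r}[f]<\infty$. Let $P$ be a finite $10r$-separated set such that no ball $B(x,r)$, $x\in P$, is $\epsilon$-ruled. Suppose $P$ has $n_{\rm s}$ steep points and $n_{\rm g}$ gentle points. Then there are 1-Lipschitz functions $h_x$, $x\in P$, such that*

- *$h_x$ vanishes outside $B(x,3r)$, and $|h_x|\le r$;*
- *$h_x(x)=r/4$ if $x$ is gentle; and*
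- *whenever $\xi_x=1$ at steep points and $|\xi_x|\le1$ at gentle points,*

$$\Phi_{\eta r}\Bigl[f+\sum_{x\in P}\xi_xh_x\Bigr]\le\Phi_{10r}[f]+(\beta'n_{\rm g}-\beta n_{\rm s})r^s.$$

**Proof:** The balls $B(x,5r)$ are disjoint, and $h_x$ can affect $\mathrm{Lip}_{\eta r}$ only on $B^*=B(x,4r)$. We may therefore treat each $x$ separately. Let $\lambda$ be the Lipschitz constant of $f$ on $B(x,5r)$. Then $\mathrm{Lip}_{10r}f\ge\lambda$ on $B^*$. So $\lambda<1$, and $B^*$ contributes at least $\phi(\lambda)\nu(B^*)$ to $\Phi_{10r}[f]$.

If $x$ is gentle, let $h_x(y)=(r-|y-x|)_+/4$. The new contribution of $B^*$ is at most $\phi(3/4)\Lambda(4r)^s$, which defines $\beta'$.

If $x$ is steep, apply Lemma 8 to $f/\lambda$ to obtain $h$. The function $b=\mathrm{Lip}_{\eta r}(f/\lambda+h)-1$ takes values in $[-1,1]$ on $B^*$. Put

$$\sigma=\eta/(4^{s+1}\Lambda),\qquad h_x=\sigma(1-\lambda)\lambda h.$$

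By convexity, $\mathrm{Lip}_{\eta r}(f+h_x)\le\lambda+\sigma(1-\lambda)\lambda b$ on $B^*$. Since $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$,

$$\phi(\mathrm{Lip}_{\eta r}(f+h_x))\le\phi(\lambda)-\ln(1-\sigma\lambda b)\le\phi(\lambda)+\sigma\lambda b+\sigma^2.$$

The integral of the last two terms over $B^*$ is at most $(-\sigma\eta/2+\sigma^2\Lambda4^s)r^s=-\sigma\eta r^s/4$. Take $\beta=\sigma\eta/4$. □

Finiteness of the barrier at each scale controls the global Lipschitz constant.

**Lemma 10** *Suppose $f_0=0$ and $0<r_{i+1}\le r_i/2$. If $|f_i-f_{i-1}|\le r_i$ and $\Phi_{\eta r_i}[f_i]<\infty$ for $1\le i\le I$, then $f_I$ is $(1+4/\eta)$-Lipschitz.*

**Proof:** The set where $\mathrm{Lip}_{\eta r_i}f_i>1$ is open and null, hence empty. Given $y\ne z$, let $i$ be the last index with $\eta r_i>|y-z|$, or 0 if there is none. Then $|f_i(y)-f_i(z)|\le|y-z|$, and $|f_I-f_i|\le2|y-z|/\eta$ everywhere. □

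**Theorem 11** *The lower bound in Theorem 1 holds.*

**Proof:** Take $Z=X$ and $s=d$. Choose a constant $j_0$ so that $\sum_{j\le j_m-j_0}|N_j|\le m$, and an integer $q$ with $2^{-q}\le\eta/10$. Let $P_j$ be a maximal $(10\cdot2^{-j})$-separated subset of the points $x\in N_j$ for which $B(x,2^{-j})$ is not $\epsilon$-ruled. Give each point of $P_j$ the weight $2^{-jd}$. By the packing bounds, there is a residue class modulo $q$ such that the sets $P_j$, with $j\le j_m-j_0$ in that class, have total weight at least $cU_\epsilon(m)-C$.

The adversary starts with $f=0$ and an arbitrary $x_0$. It plays one stage for each such $j$, in increasing order. In the stage with $r=2^{-j}$, it *passes* on each $x\in P_j$ for which $B(x,3r)$ contains an earlier input, and applies Lemma 9 to the remaining points. It presents the gentle points one at a time. At each it chooses $\xi_x=\pm1$ so that the label $f(x)+\xi_xr/4$ is at least $r/4$ from the prediction. It then adds $\sum\xi_xh_x$ to $f$, with $\xi_x=1$ at the steep points.

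No later change affects a revealed label. By the choice of $q$, the inequalities of Lemma 9 for successive stages can be chained. In particular the barrier stays finite, and Lemma 10 bounds the Lipschitz constant of the final $f$.

Let $W_{\rm s},W_{\rm g},W_{\rm p}$ be the total weights of the steep, gentle and passed points. The barrier starts at zero and is nonnegative, so $\beta W_{\rm s}\le\beta'W_{\rm g}$. Each input causes at most one pass in each later stage, and the weights decrease geometrically, so $W_{\rm p}\le C(1+W_{\rm g})$. It follows that $1+W_{\rm g}\ge cU_\epsilon(m)$.

The learner loses at least $4^{-d}W_{\rm g}$, so $\mathrm{opt}_d(X,m)\ge cW_{\rm g}$. Presenting two points at maximal distance also gives $\mathrm{opt}_d(X,m)\ge(\operatorname{diam}X)^d\ge\Lambda^{-2}$. Adding the two bounds proves the theorem. □

For Theorem 3 we need to combine this strategy with one for directions in which slope cannot be recovered.

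**Theorem 12** *Let $k\in\{1,2\}$. Let $Z$ be either an $s$-regular space with $s>0$ and no $\epsilon$-ruled ball, or a single point, in which case put $s=0$. Then, for $o\in Z$ and $d=k+s$,*

$$\mathrm{opt}_d\bigl([0,1]^k\times B(o,1),\,m\bigr)=\Omega(\psi_k(\log m)).$$

**Proof:** If $Z$ is a point, give it mass 1. Lemmas 9 and 10 then hold trivially with $\eta=\beta=\beta'=1$, since the point is always gentle.

*Parameters.* Take a large integer $p$ and let $M=4^p$. Fix an integer $q_0$ with $2^{-q_0}\le\eta/12$. Let $q=q_0$ if $k=1$, and $q=q_0+2p$ if $k=2$. There will be $I=\lfloor c_1M^2\rfloor$ stages, for a small constant $c_1$. For stage $i$, put

$$\ell_i=2^{-iq},\qquad r_i=\ell_i/M.$$

A *cell* of stage $i$ is a pair $(Q,x)$, where $Q$ is a dyadic subcube of $[0,1]^k$ with side $\ell_i$, and $x$ belongs to a fixed maximal $10r_i$-separated subset of $B(o,1)$. Its *weight* is $\ell_i^kr_i^s$. The total weight of each stage lies between two positive constants.

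*Profiles.* For a cube $Q$ with center $v_Q$ and side $\ell$, define the tent

$$T_Q(v)=\prod_{a=1}^k\bigl(1-2|v_a-(v_Q)_a|/\ell\bigr)_+.$$

It satisfies $|\nabla T_Q|\le3/\ell$ and $\int T_Q=(\ell/2)^k$. If $k=1$, a *signed profile* on $Q$ is $\pm T_Q$, and its one *site* is $v_Q$.

If $k=2$, choose $p$ dyadic squares $R$ of side $2^{-p}\ell$ inside the concentric square $\frac12Q$, on which $T_Q\ge1/4$. Define

$$S_R=\frac1{4p}\sum_{a=0}^{p-1}T_{2^{-a}R},$$

where the squares $2^{-a}R$ are concentric. A signed profile is a sum $\sum_R\pm S_R$, and its $p$ sites are the centers $v_R$. On the region where $2^{-a}R$ is the smallest of these squares containing the point,

$$|\nabla S_R|\le\frac{6\cdot2^a}{4p\cdot2^{-p}\ell}.$$

Hence $|\nabla S_R|\le M/\ell$ and $\int|\nabla S_R|^2\le3/p$.

So, for either $k$, if $Q$ belongs to stage $i$ and $\chi$ is $T_Q$ or a signed profile on $Q$, then

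$$|\chi|\le T_Q,\qquad|\nabla\chi|\le1/r_i,\qquad\int|\nabla\chi|^2\le9\ell_i^{k-2}.\tag{9}$$

Moreover, $\chi$ is multi-affine (affine in each coordinate) on the cubes of later stages, and the sites are vertices of those cubes. At each site, a signed profile has absolute value at least $1/4$, and its sign there can be chosen separately.

*The adversary.* Start with $f=0$ on $[0,1]^k\times Z$ and $x_0=(0,o)$. In stage $i$, pass on the cell $(Q,x)$ if $|\nabla_vf(v,x)|>2$ somewhere in the interior of $Q$. For each $Q$, apply Lemma 9 to the function $f(v_Q,\cdot)$, the radius $r_i$, and the points $x$ not passed. This classifies the remaining cells as steep or gentle and supplies functions $h_{Q,x}$. For each of these cells, add

$$\chi_{Q,x}(v)\,h_{Q,x}(z)$$

to $f(v,z)$. For a steep cell, $\chi_{Q,x}=T_Q$. For a gentle cell, $\chi_{Q,x}$ is a signed profile. To choose it, present $(v,x)$ for each site $v$, and pick the sign there so that the learner errs by at least $r_i/16$.

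Revealed labels never change, because later profiles vanish at the vertices of their cubes. At the start of each stage, every $f(\cdot,z)$ is continuous and is multi-affine on the cubes of that stage.

*The slope in $v$.* Let $J[f]=\int_Z\int|\nabla_vf|^2\,dv\,d\nu$. A multi-affine function is harmonic, and $\chi_{Q,x}$ vanishes on $\partial Q$. Each added term is therefore $J$-orthogonal to the current $f$. Terms from the same stage do not overlap. By (9), a cell increases $J$ by at most $C\ell_i^{k-2}r_i^{s+2}$, which is $CM^{-2}$ times its weight. So at all times

$$J[f]\le CI/M^2\le Cc_1.\tag{10}$$

For fixed $v$, stage $i'$ adds a $(2/r_{i'})$-Lipschitz function of $z$ to $\nabla_vf(v,z)$. At the start of stage $i>1$, therefore,

$$|\nabla_vf(v,z)-\nabla_vf(v,x)|\le3r_i\cdot\frac4{r_{i-1}}\le1\qquad\text{for }z\in B(x,3r_i).$$

For $i=1$ the left side is zero. On $Q\times B(x,3r_i)$, for a cell that is not passed, we thus have $|\nabla_vf|\le3$ before the update and $|\nabla_vf|\le4$ after it. So $f$ is always 4-Lipschitz in $v$.

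On a passed cell, $\sup_Q|\nabla_vf(\cdot,z)|\ge1$ for every $z\in B(x,3r_i)$. This gradient is affine on $Q$, so the integral of its square over $Q$ is at least $c\ell_i^k$. The passed cells of a stage therefore have total weight at most $CJ[f]$. By (10), we can fix $c_1$ so that this is at most half the weight of the stage. With $W_{\rm s}$ and $W_{\rm g}$ the total weights of the steep and gentle cells, we obtain

$$W_{\rm s}+W_{\rm g}\ge cI.\tag{11}$$

*The slope in $z$.* Put $u_1=0$ and

$$u_{i+1}=u_i+\sum_Q\bigl(\beta'n_{\rm g}(Q)-\beta n_{\rm s}(Q)\bigr)r_i^s\,T_Q,$$

where the sum is over the cubes of stage $i$, and $n_{\rm g}(Q),n_{\rm s}(Q)$ count their gentle and steep cells. We claim that, after stage $i$,

$$\Phi_{\eta r_i}[f(v,\cdot)]\le u_{i+1}(v)\quad\text{for every }v.\tag{12}$$

By induction and the choice of $q$, we have $\Phi_{10r_i}[f(v,\cdot)]\le u_i(v)$ at the start of stage $i$. Take $v\in Q$. It lies in one of the $2^k$ dyadic children of $Q$, and $v_Q$ is a vertex of that child. Multi-affine interpolation gives nonnegative weights $\alpha_w$ on the vertices $w$ of the child, summing to 1, such that

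$$f(v,\cdot)=\sum_w\alpha_wf(w,\cdot),\qquad u_i(v)=\sum_w\alpha_wu_i(w),\qquad\alpha_{v_Q}=T_Q(v).$$

If $T_Q(v)=0$, neither $f$ nor $u_i$ changes at $v$. Otherwise, the update replaces $f(v_Q,\cdot)$ in the first sum by

$$f(v_Q,\cdot)+\sum_x\xi_xh_{Q,x},\qquad\xi_x=\chi_{Q,x}(v)/T_Q(v).$$

By (9), these coefficients are allowed in Lemma 9. That lemma and the convexity of $\Phi_{\eta r_i}$ give (12).

Lemma 10, applied for each $v$, now bounds the Lipschitz constant of the final $f$ in $z$. Integrating (12) for $i=I$ gives $0\le2^{-k}(\beta'W_{\rm g}-\beta W_{\rm s})$. Together with (11), this implies $W_{\rm g}\ge cM^2$.

*The loss.* Each site of a gentle cell of stage $i$ costs the learner at least $(r_i/16)^d$, which is $16^{-d}M^{-k}$ times the weight of the cell. The total loss is therefore at least $cM$ if $k=1$, and at least $cp$ if $k=2$.

The number of trials is at most $Cp\,r_I^{-d}$, whose logarithm is at most $CqM^2$. Given a large $m$, take the largest $p$ with $CqM^2\le\log m$. Then $M=\Theta(\sqrt{\log m})$ if $k=1$, and $p=\Theta(\log\log m)$ if $k=2$. □

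## 5 Quasi-self-similar domains

**Proof (of Theorem 2):** Suppose $X$ has an $\epsilon$-ruled ball for every $\epsilon$. For large $m$, choose one with $\epsilon=m^{-1/d}$. Its magnification $L$-dominates $X$, since $X$ is itself a ball of radius 1. Lemma 4 and (4) give $\mathrm{opt}_d(X,m)=O(\sqrt{\log m})$.

Otherwise there is an $\epsilon\le1/4$ for which no ball is $\epsilon$-ruled. Then $U_\epsilon(m)=\Theta(\log m)$, and Theorem 1 applies. □

We now turn to Euclidean sets, and use two standard compactness facts [4]. Let $Z\subseteq\mathbf R^n$ be $s$-regular, $x_i\in Z$ and $0<r_i\le1$. First, the sets $(Z-x_i)/r_i$ have a convergent subsequence, whose limit is $s$-regular. Second, by a diagonal argument, every tangent of this limit is a tangent of $Z$.

**Lemma 13** *Let $Z\subseteq\mathbf R^n$ be $s$-regular with $s>0$. If $Z$ has an $\epsilon$-ruled ball for every $\epsilon>0$, then some tangent of $Z$ is invariant under translation by a line.*

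**Proof:** See Appendix B. □

**Proof (of Theorem 3):** Let $k=k(X)$. If $k=0$, apply Lemma 13 and Theorem 2.

Suppose $k\ge1$. After a rotation, $X$ has a tangent

$$X'=\lim_i\,(X-x_i)/r_i=\mathbf R^k\times Z,\qquad0\in Z.$$

Hausdorff $d$-measure on $X'$ satisfies the regularity bounds and is invariant under translation by $\mathbf R^k$. It is therefore the product of Lebesgue measure with a measure that makes $Z$ an $s$-regular space, where $s=d-k\ge0$. Put

$$Y=[0,1]^k\times(Z\cap B(0,1)).$$

We first show that $X$ and $Y$ dominate each other. By quasi-self-similarity, $X$ is $L$-dominated by the unit ball of $(X-x_i)/r_i$. Extend the maps involved to $L$-Lipschitz maps of $\mathbf R^n$ by Kirszbraun's theorem, and pass to locally uniform limits. The images of $X'\cap B(0,1)$ under the limit maps cover $X$, and $X'\cap B(0,1)$ is covered by $2^k$ translates of $Y$.

Conversely, for large $i$, the ball of radius 3 in $(X-x_i)/r_i$ is $3L$-dominated by $X$. Taking limits in the same way shows that $X$ dominates $X'\cap B(0,2)$, which contains $Y$. By Lemma 4,

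$$1+\mathrm{opt}_d(X,m)=\Theta\bigl(1+\mathrm{opt}_d(Y,m)\bigr).\tag{13}$$

For the upper bound, let $\epsilon=m^{-1/d}$. Choose $z$ uniformly from a maximal $(\epsilon/2)$-separated subset of $Z\cap B(0,2)$, and put $\gamma(v)=(v,z)$. Comparing volumes shows that the image of $\gamma$ meets any ball of radius $\rho\in[\epsilon,1]$ centered in $Y$ with probability at least $c\rho^s$. Theorem 6 gives $\mathrm{opt}_d(Y,m)=O(\psi_k(\log m))$.

The lower bound is immediate when $k=3$, since $X$ has more than one point. Suppose $k\in\{1,2\}$. If $s=0$, apply Theorem 12 to $[0,1]^k\times\{0\}\subseteq Y$.

If $s>0$, we claim that, for some $\epsilon$, $Z$ has no $\epsilon$-ruled ball. Otherwise Lemma 13 would give a tangent $Z'$ of $Z$ that is invariant along a line. Then $\mathbf R^k\times Z'$ would be a tangent of $X'$, hence of $X$, with $k+1\le3$ invariant directions. This contradicts the definition of $k$. So Theorem 12 applies to $Y$, and (13) finishes the proof. □

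## A Proof of Lemma 5

Choose a cube $Q\subseteq[0,1]^k$ of side at most $Mr$ that contains $a$ and $b$. Let $g_Q$ be the average of $g$ over $Q$. After exchanging $a$ and $b$ if necessary, $|g(a)-g_Q|\ge r/2$. The potential estimate for convex sets [10, Lemma 7.16] states that

$$|g(a)-g_Q|\le C\int_Q|\nabla g(w)|\,|w-a|^{1-k}\,dw.$$

For Lipschitz $g$ it holds at every point, by continuity.

Since $|\nabla g|\le2$, the region $|w-a|\le c_0r$ contributes at most $r/4$ to the right side, for a small absolute constant $c_0$. Applying the Cauchy–Schwarz inequality to the rest gives

$$\frac{r^2}{16}\le C\int|\nabla g|^2\int_{c_0r}^{2Mr}t^{1-k}\,dt\le Cr^{2-k}\omega_k(M)\int|\nabla g|^2.\qquad\square$$

## B Proof of Lemma 13

Let $B(x_i,r_i)$ be $(1/i)$-ruled. Passing to a subsequence, suppose that $(Z-x_i)/r_i$ converges to an $s$-regular set $Z'$, with measure $\nu'$. It suffices to find a tangent of $Z'$ that is invariant along a line.

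Magnify the random paths in the same way. Replace any path that misses $B(0,2)$ by the one-point path at 0. Fill in each path with segments, and append a segment of length 1. We obtain probability measures on the compact space of 2-Lipschitz maps $\gamma:[0,1]\to B(0,4)$ whose images have diameter at least 1. Let $\mathbf P$ be a weak limit of these measures.

Take $y\in Z'\cap B(0,1/2)$ and $\rho\le1/8$. The set of curves meeting $B(y,2\rho)$ is closed, so its $\mathbf P$-measure is at least $\kappa\rho^{s-1}$. Each such curve leaves $B(y,3\rho)$, and so has length at least $\rho$ inside that ball. The finite measure

$$\theta(E)=\int\!\!\int_0^1\mathbf 1_E(\gamma(t))\,|\gamma'(t)|\,dt\,d\mathbf P(\gamma)$$

therefore satisfies $\theta(B(y,3\rho))\ge\kappa\rho^s\ge c\,\nu'(B(y,3\rho))$. By differentiation of measures [15, Chapter 2], every $\theta$-null subset of $Z'\cap B(0,1/2)$ is $\nu'$-null.

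Fix $\alpha\in(0,1)$. For $j\ge1$, and for $e$ in a countable dense set of unit vectors, define the closed set

$$E_{e,j}=\{y\in Z':\operatorname{dist}(y+ue,Z')\le\alpha|u|\text{ whenever }|u|\le1/j\}.$$

For each curve $\gamma$, almost every $t\in\gamma^{-1}(Z')$ is both a density point of that set and a point of differentiability of $\gamma$. At such a point, $\operatorname{dist}(\gamma(t)+u\gamma'(t),Z')=o(u)$. If $\gamma'(t)\ne0$, it follows that $\gamma(t)$ lies in some $E_{e,j}$. These sets thus cover $\theta$-almost all of $Z'$, so one of them has positive $\nu'$-measure.

Let $y_0$ be a density point of that set $E_{e,j}$. By regularity, for all sufficiently small $\rho\le1/j$, every point of $Z'\cap B(y_0,\rho)$ is within $\alpha\rho$ of $E_{e,j}$. Hence

$$\operatorname{dist}(y+ue,Z')\le2\alpha\rho\qquad\text{for }y\in Z'\cap B(y_0,\rho),\ |u|\le\rho.$$

The set $Z_\alpha=(Z'-y_0)/(\sqrt\alpha\,\rho)$ therefore satisfies $\operatorname{dist}(y+ue,Z_\alpha)\le2\sqrt\alpha$ whenever $y\in Z_\alpha$ and $|y|,|u|\le1/\sqrt\alpha$.

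Let $\alpha\to0$ along a sequence for which the sets $Z_\alpha$ and the vectors $e$ converge. The limit set is a tangent of $Z'$ that is invariant along the limiting direction. □
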